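# Queue-Based Local Iteration for the Friedkin-Johnsen Model Can Take Exponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Local push methods are an attractive way to compute equilibrium opinions of the Friedkin-Johnsen model on large networks. The algorithm BoundLocalIter of Wang, Zhang, and Zhang achieves relative error $\epsilon$ at every node by making each node's threshold proportional to its internal opinion. Its stated running time is logarithmic in the ratio $\kappa$ of the largest to the smallest opinion. In this paper, we show that this bound is false. For every fixed $\epsilon\in(0,1)$, we construct undirected graphs with $n$ nodes, degrees bounded in terms of $\epsilon$, and $O(n)$-bit opinions on which the algorithm performs $2^{\Omega(n)}$ pushes, although the stated bound is $O(n^2)$. We also determine the true dependence on $\kappa$. With $m$ edges and maximum degree $d_{\max}$, the cost is $O(d_{\max}m(\kappa+\log\frac1\epsilon))$. For fixed $\epsilon$ and large $\kappa$, some inputs attain this bound whenever $d_{\max}\ge1+\ln\kappa$. We assume exact arithmetic and treat the node numbering as part of the input.

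**Keywords:** Opinion dynamics, graph algorithm, local push, lower bound, Gauss-Seidel method

## 1 Introduction

The Friedkin-Johnsen (FJ) model [7] describes how people balance their own convictions against the views of their neighbors. Polarization, disagreement, and related measures are all computed from its equilibrium opinion vector. Since social networks are too large for matrix inversion, much effort has gone into approximating this vector quickly.

Wang, Zhang, and Zhang [16] gave a particularly simple solution. Their algorithm BoundLocalIter (BLI) keeps a first-in-first-out (FIFO) queue of the nodes $v$ whose residual exceeds $\epsilon s_v$, where $s_v$ is the internal opinion of $v$. These node-dependent thresholds give relative error $\epsilon$ in every coordinate. The authors first derive a running time that is linear in $1/s_{\min}$, which they consider loose. Their Theorem 5.4 then states the bound

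$$
O\Big(d_{\max}\,m\,\log\frac{d_{\max}\bar s}{\epsilon\, s_{\min}}\Big), \tag{1}
$$

where $\bar s$ is the average opinion. Its proof analyzes smaller thresholds, proportional to the degrees, and assumes that larger thresholds can only shorten the run.

We show that this assumption can fail by an exponential factor. A node with a high threshold can hold back mass and release it late, making nodes with lower thresholds start again. This effect can be nested to any depth. Writing $\kappa=s_{\max}/s_{\min}$, our contributions are as follows.

- For every fixed $\epsilon$, we construct bounded-degree undirected inputs with $\kappa=2^{O(n)}$ on which BLI performs $2^{\Omega(n)}$ pushes (Theorem 5.9). The examples survive relative perturbations of the opinions of a small constant size. Lowering all thresholds to $\epsilon s_{\min}$ reduces the cost on the same inputs to $O(n^2)$.
- We prove that BLI always has cost $O(d_{\max}m(\kappa+\log\frac1\epsilon))$ when the opinions are positive (Theorem 5.1).
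- For fixed $\epsilon$, every $d\ge100/\epsilon$, and all large $\kappa$, we construct inputs with $d_{\max}=d+1$ and cost $\Omega(d_{\max}m\,\kappa^{1-2/d})$ (Theorem 5.10). This matches the upper bound when $d\ge\ln\kappa$. It also disproves the bound stated in [16] for the variant ImprovedBLI (Corollary 5.11).

In the lower bounds we choose the node numbering, which fixes the initial queue, and the constants depend on $\epsilon$. The error guarantees and experiments of [16] are unaffected.

Section 2 discusses earlier work, and Section 3 fixes notation. Section 4 recalls the algorithms and their stated bounds. Section 5 proves our results, and Section 6 concludes.

## 2 Related Work

The FJ equilibrium solves a diagonally dominant linear system [2]. It has been approximated by Laplacian solvers [18], forest sampling [13], and random walks [11]. Feng, Li, and Peng [6] give query upper and lower bounds for a single opinion. Farfan, Ghadiri, and Yang [5] obtain entrywise approximations for such symmetric systems in almost-linear time by other methods. Our lower bounds concern the algorithms of [16], not the problem itself.

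The push operation was analyzed for PageRank by Andersen, Chung, and Lang [1]. Faster variants and query lower bounds are given by Cui, Wei, and Yang [3]. Wu, Gan, Wei, and Zhang [17] proved that FIFO push has logarithmic dependence on the accuracy when thresholds are proportional to degrees. The calculation in [16] is of this kind, and our upper bound also uses the division into rounds from [17]. We know of no earlier superpolynomial lower bound for FIFO push on bounded-degree undirected graphs.

A push is a toppling in a dissipative version of Zhang's sandpile model [19]. In the related chip-firing game, terminating runs have polynomial length on simple undirected graphs [15], but can be exponentially long on directed graphs [4]. Recursive doubling has been a standard source of slow examples since Klee and Minty [8], including for local dynamics on weighted graphs [10, 12]. The way each stage of our counter waits for both of its neighbors is borrowed from asynchronous pipelines [14]. The particular difficulty here is that the graph is unweighted, mass is lost at every push, and one vector determines both the thresholds and the initial state.

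## 3 Preliminaries

### 3.1 Notations

Vectors indexed by nodes and matrices are written in bold, and inequalities between them are entrywise. We write $\mathbf 1$ for the all-ones vector and $\boldsymbol e_v$ for a standard basis vector. The largest and smallest entries of $\boldsymbol a$ are $a_{\max}$ and $a_{\min}$. A subscript $\epsilon$ in asymptotic notation means that the hidden constants depend only on $\epsilon$.

### 3.2 Graphs and Related Matrices

All graphs are simple, unweighted, undirected, and connected. A graph $\mathcal G=(V,E)$ has $n$ nodes, $m$ edges, degrees $d_v$, adjacency matrix $\boldsymbol A$, and Laplacian $\boldsymbol L$. In Section 5.4 we use the Ramanujan graphs obtained by repeated 2-lifts of $K_{d,d}$.

**Lemma 3.1 ([9]).** *Let $d\ge3$ and $j\ge0$ be integers. There is a connected $d$-regular bipartite graph with $d2^j$ nodes on each side whose adjacency eigenvalues, other than $\pm d$, have absolute value at most $2\sqrt{d-1}$.*

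### 3.3 Friedkin-Johnsen Model

Each node $v$ has an internal opinion $s_v\in[0,1]$. It repeatedly replaces its expressed opinion by the average of $s_v$ and the expressed opinions of its neighbors. The limit is $\boldsymbol z=(\boldsymbol I+\boldsymbol L)^{-1}\boldsymbol s$ [2]. The matrix $(\boldsymbol I+\boldsymbol L)^{-1}$ is nonnegative with row sums one, so $\boldsymbol z\le s_{\max}\mathbf 1$. When $s_{\min}>0$, we put $\kappa=s_{\max}/s_{\min}$.

## 4 Existing Algorithms

We now recall the two algorithms of [16] that come with running-time bounds. Table 1 compares the bounds for BLI.

**Table 1: Bounds on the cost of BLI.**

| Source | Bound | Status |
|---|---|---|
| [16], Section 5.1.2 | $O(d_{\max}m\kappa/\epsilon)$ | valid |
| [16], Theorem 5.4 | Eq. (1) | disproved here |
| Theorem 5.1 | $O(d_{\max}m(\kappa+\log\frac1\epsilon))$ | all positive opinions |
| Theorem 5.9 | $2^{\Omega_\epsilon(n)}$ | examples with $d_{\max}=O_\epsilon(1)$, $\kappa=2^{O_\epsilon(n)}$ |
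| Theorem 5.10 | $\Omega_\epsilon(d_{\max}m\kappa)$ | examples with large $\kappa$, $d_{\max}\ge1+\ln\kappa$ |

### 4.1 Algorithm BoundLocalIter

BLI starts with the estimate $\hat{\boldsymbol z}=\mathbf 0$, the residual $\boldsymbol r=\boldsymbol s$, and a queue holding all nodes in the order of their numbers. Its thresholds are $h_v=\epsilon s_v$. While the queue is nonempty, it removes the first node $v$ and *pushes* it:

1. Add $r_v/(1+d_v)$ to $\hat z_v$, and to $r_u$ for every neighbor $u$.
2. Append every neighbor $u$ that has $r_u>h_u$ and is not in the queue.
3. Set $r_v=0$.

A push at $v$ has *cost* $d_v$. Our results hold for every order of scanning the neighbors. Multiplying $\boldsymbol s$ by a positive constant does not change the sequence of pushes, so we may construct any positive vector and rescale it afterwards.

Pushes preserve $(\boldsymbol I+\boldsymbol L)\hat{\boldsymbol z}=\boldsymbol s-\boldsymbol r$. At termination $\mathbf 0\le\boldsymbol r\le\epsilon\boldsymbol s$, which gives $(1-\epsilon)\boldsymbol z\le\hat{\boldsymbol z}\le\boldsymbol z$. The first cost bound in [16] is $O(\epsilon^{-1}\sum_v z_vd_v(1+d_v)/s_v)$, which implies the first row of Table 1.

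### 4.2 Algorithm ImprovedBLI

To handle zero opinions, ImprovedBLI takes parameters $c,\sigma>0$. It runs BLI on $\boldsymbol s+c\mathbf 1$ with error parameter $\epsilon\sigma/(c+\sigma)$, and subtracts $c$ from the result. (The pseudocode in [16] passes $\boldsymbol s$ to BLI. We follow the accompanying text and proofs.) For $c=\sigma$, Theorem 5.6 of [16] states the bound (1) with $c$ in place of $s_{\min}$.

## 5 Worst-Case Cost of Local Iteration

We begin with the upper bound. We then develop a tool that separates the initial state from the thresholds, and apply it in two constructions.

### 5.1 Upper Bound

**Theorem 5.1.** *Run BLI with arbitrary thresholds satisfying $0<h_v<s_{\max}$. Then each node $v$ is pushed at most*

$$
\Big\lceil(1+d_{\max})\ln\frac{s_{\max}}{h_{\max}}\Big\rceil+2(1+d_v)\frac{h_{\max}}{h_v}
$$

*times. In particular, for positive opinions and $\epsilon\in(0,1)$, the cost is $O(d_{\max}m(\kappa+\log\frac1\epsilon))$ when $\boldsymbol h=\epsilon\boldsymbol s$, and $O(d_{\max}m(1+\log\frac\kappa\epsilon))$ when $\boldsymbol h=\epsilon s_{\min}\mathbf 1$.*

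*Proof.* The error $\boldsymbol x=\boldsymbol z-\hat{\boldsymbol z}$ satisfies $(\boldsymbol I+\boldsymbol L)\boldsymbol x=\boldsymbol r$. It is nonnegative, never increases, and starts at most $s_{\max}\mathbf 1$.

Divide the run into rounds, each pushing the nodes that are in the queue when it begins. Let $X$ be the value of $x_{\max}$ at the start of a round. Every node $v$ either starts the round with $r_v\le h_v$ or has its residual set to zero during the round. At that moment $(1+d_v)x_v\le h_{\max}+d_vX$. Hence, at the end of the round,

$$
x_v-h_{\max}\le\frac{d_v}{1+d_v}(X-h_{\max}).
$$

After $\lceil(1+d_{\max})\ln(s_{\max}/h_{\max})\rceil$ rounds, we therefore have $x_{\max}\le2h_{\max}$. Each later push at $v$ lowers $x_v$ by more than $h_v/(1+d_v)$, which gives the count. Multiplying by $d_v$ and summing gives the costs. ∎

### 5.2 Push Systems

A *push system* consists of a graph $\mathcal H$ with ordered nodes, integers $\Delta_v\ge1+\deg_{\mathcal H}(v)$, and positive vectors $\boldsymbol b$ and $\boldsymbol h$. It runs like BLI, with initial residual $\boldsymbol b$, thresholds $\boldsymbol h$, and $\Delta_v$ in place of $1+d_v$.

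Let $\boldsymbol M=\operatorname{diag}(\Delta_v)-\boldsymbol A_{\mathcal H}$. The Neumann series shows that $\boldsymbol M^{-1}$ is nonnegative, and pushes preserve $\boldsymbol M\hat{\boldsymbol z}=\boldsymbol b-\boldsymbol r\le\boldsymbol b$. Consequently,

$$
\boldsymbol M\boldsymbol y\ge\boldsymbol b\quad\Longrightarrow\quad\hat{\boldsymbol z}\le\boldsymbol y\ \text{ throughout the run.} \tag{2}
$$

Put $\ell_v=\Delta_v-1-\deg_{\mathcal H}(v)$. We call the system *$\epsilon$-admissible* if there is a vector $\boldsymbol y$ with $\boldsymbol M\boldsymbol y\ge\boldsymbol b$ such that each node satisfies one of the following:

- $\ell_v=0$ and $h_v=\epsilon b_v$;
- $\ell_v>0$, $h_v\le\epsilon b_v/2$, and $y_v\le4b_v/\Delta_v$.

The *realization* of such a system is the following input for BLI. Let $D=\lceil26/\epsilon\rceil$, and give each $v\in\mathcal H$ the opinion $s_v=h_v/\epsilon$. If $\ell_v>0$, put

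$$
\xi_v=\frac{b_v-s_v}{\ell_v}\ge\frac{b_v}{2\Delta_v},
$$

and attach to $v$ exactly $\ell_v$ new nodes, called *sinks*, each with opinion $(D+2)\xi_v$. Give each sink $D$ new children, and give each child $D$ new leaves. These children and leaves have opinion $\xi_v/D$. Number the sinks first, then the nodes of $\mathcal H$ in their given order, and then the rest.

**Lemma 5.2.** *Let $0\le\eta\le1/3$. In the realization of an $\epsilon$-admissible system, multiply each opinion by its own factor from $[1-\eta,1+\eta]$. Then the pushes of BLI at nodes of $\mathcal H$ form a run of the push system in which each $b_v$ and $h_v$ is multiplied by a factor from $[1-\eta,1+\eta]$.*

*Proof.* A node $v\in\mathcal H$ has degree $\Delta_v-1$ in the realization. Before it is first pushed, each of its sinks sends it $\xi_v$, so its residual is $b_v$, both up to the allowed factors. It thus suffices to show that no sink returns to the queue.

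Consider any moment before a sink is pushed for the second time. Let $p$ be a sink attached to $v$ that has been pushed, and put $\xi=(1+\eta)\xi_v$. By (2), $\hat z_v\le(1+\eta)y_v\le8\xi$. For a child $u$ of $p$ and its leaves $f$, nonnegativity of the residuals gives

$$
2\hat z_f\le\frac\xi D+\hat z_u,\qquad (D+2)\hat z_u\le\frac\xi D+\xi+\sum_f\hat z_f .
$$

These inequalities imply $\hat z_u\le5\xi/D$. Therefore

$$
r_p=\hat z_v+\sum_u\hat z_u\le13\xi\le26(1-\eta)\xi_v\le\epsilon s_p ,
$$

and $p$ is never appended. ∎

On bipartite graphs, the queue produces a synchronous process.

**Lemma 5.3.** *Let $\mathcal H$ be bipartite with sides $U_0,U_1$. Suppose that at some moment all queued nodes of $U_0$ precede all queued nodes of $U_1$. The rest of the run then splits into steps $t=0,1,\dots$. Step $t$ pushes, once each, exactly those nodes of $U_{t\bmod2}$ that at its start have never been pushed or have $r_v>h_v$.*

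*Proof.* Between pushes, the queue consists of the nodes that have never been pushed and the nodes above their thresholds. A push changes no other residual on its own side, and appends only nodes of the opposite side. The claim follows by induction on $t$. ∎

### 5.3 Exponential Lower Bound

Our example is a chain of levels, each made of two classes that are pushed alternately. Between two of its pushes, a class receives one large contribution from the preceding level and four small ones from the following level. Its threshold forces it to wait for all five. Each level is thus pushed twice as often as the preceding one. To reach this regime, we start the system with a decaying wave that leaves exactly the required residuals behind.

#### 5.3.1 Construction

Fix $\epsilon\in(0,1)$ and an integer $k\ge1$. Let $g$ be the least odd integer with $g\ge10^4/\epsilon$, and put

$$
N=\frac{g^2+1}2,\qquad N_1=N-1,\qquad N_2=N,\qquad K=4k+2 .
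$$

The graph $\mathcal H$ has levels $0,\dots,K$. Level $i$ consists of two classes $V_{i,1},V_{i,2}$ of $N$ nodes each. For $0\le i<K$ and $\alpha,\beta\in\{1,2\}$, join $V_{i,\alpha}$ to $V_{i+1,\beta}$ by an $N_\beta$-regular bipartite graph. This is a complete bipartite graph, with a perfect matching removed when $\beta=1$. For $v\in V_{i,\alpha}$, set $\Delta_v=g(N+\alpha)$.

Define

$$
\mu_\alpha=\frac1{N+\alpha},\qquad \nu_\alpha=N_\alpha\mu_\alpha,\qquad \pi_\alpha=\frac{N_\alpha}{g^2}.
$$

Then $1/g^2<\mu_\alpha<1/N<2/g^2$, and

$$
\pi_1+\pi_2=1,\qquad \nu_\alpha+2\mu_\alpha=1,\qquad N\mu_\alpha+\alpha\mu_\alpha=1. \tag{3}
$$

The *load* of a node $v$ in level $i$ is $g^ir_v/\Delta_v$. A push with load $\rho$ sends $g^{-i}\rho$ along each edge. If a whole class is pushed with load $\rho$, a node $v\in V_{i,\alpha}$ therefore gains load

$$
\nu_\alpha\,\rho\ \text{ from }V_{i-1,\beta},\qquad \mu_\alpha\pi_\beta\,\rho\ \text{ from }V_{i+1,\beta}. \tag{4}
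$$

If the loads in the class differ, $\rho$ is replaced by their average over the neighbors of $v$.

For pairs $p,p'\in\mathbb R^2$, write $\langle p'\rangle=\pi_1p'_1+\pi_2p'_2$ and

$$
F(p,p')_\alpha=\nu_\alpha(p_1+p_2)+\mu_\alpha\langle p'\rangle .
$$

This is the gain of $v$ when the classes of level $i-1$ are pushed with loads $p$ and those of level $i+1$ with loads $p'$. The next lemma supplies the wave.

**Lemma 5.4.** *There are pairs $w(j)$ for $j\ge-1$, with $w(-1)=0$, and positive pairs $W(j)$ for $j\in\mathbb Z$, such that:*

*(a) $w(j)=F(w(j-1),w(j+2))$ for $j\ge0$, and $W(j)=F(W(j-1),W(j+2))$ for all $j$;*

*(b) $\langle w(0)\rangle+\langle w(1)\rangle=N$;*

*(c) $g/5\le w_\alpha(j)\le\frac3g\,w_\alpha(j+1)$ and $w_\alpha(j)\le W_\alpha(j)$ for $j\ge0$;*

*(d) $W_\alpha(j)\le3g^{1+\max(j,0)}$ for all $j$.*

*Proof.* For $x>0$, the map $p\mapsto F(p/x,x^2p)$ is given by a positive $2\times2$ matrix with row sums $2\nu_\alpha/x+\mu_\alpha x^2$. Both sums exceed $1$ at $x=1$ and at $x=g$. Both are below $1$ at $x=3$ and at $x=g/2$. The Perron eigenvalue is continuous in $x$ and lies between the row sums. It therefore equals $1$ at some $x_0\in(1,3)$ and at some $x_1\in(g/2,g)$.

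Let $\psi$ and $\phi$ be the positive eigenvectors for $x_0$ and $x_1$, each with entries summing to $2$. The two rows of the matrix agree up to factors of at most $1+1/N$, so these entries lie in $[0.999,1.001]$. Set

$$
W(j)=Cx_1^{j+1}\phi\quad(j\in\mathbb Z),\qquad w(j)=W(j)-Cx_0^{j+1}\psi\quad(j\ge0).
$$

Both geometric sequences satisfy the recurrence. At $j=-1$, the formula for $w$ gives $C(\phi-\psi)$, whose entries sum to zero. Since $F$ uses only the sum of the entries of its first argument, (a) holds with $w(-1)=0$.

For $C>0$ and $j\ge0$, the bound $x_0/x_1<6/g$ gives

$$
0.998\,Cx_1^{j+1}\le w_\alpha(j)\le W_\alpha(j)\le1.001\,Cx_1^{j+1}.
$$

Choose $C$ so that (b) holds. As $g/2<x_1<g$, we obtain $0.49\le C\le2.01$. Properties (c) and (d) follow. ∎

We complete the system by specifying $\boldsymbol b$ and $\boldsymbol h$ in units of load. A node of $V_{i,\alpha}$ has

$$
\text{initial load }\ \tfrac12\,w_\alpha(\lfloor3i/2\rfloor),\qquad \text{threshold }\ \begin{cases}1-\frac1{4N},&i\ne k,\\ \frac12,&i=k.\end{cases}
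$$

The even levels precede the odd levels in the node order.

**Lemma 5.5.** *This push system is $\epsilon$-admissible.*

*Proof.* Degrees in $\mathcal H$ are at most $4N$, so $\ell_v>0$ everywhere. Lemma 5.4(c) gives $h_v/b_v\le10/g\le\epsilon/2$.

Let $\rho_v$ be the initial load of $v\in V_{i,\alpha}$. Let $\rho'_v$ be the load it would gain if all its neighbors were pushed with their initial loads. Put $j=\lfloor3i/2\rfloor$.

- For odd $i$, we have $\rho'_v=\frac12F(w(j-1),w(j+2))_\alpha=\rho_v$.
- For even $i\ge2$, we have $\rho'_v\le\frac12F(w(j-2),w(j+1))_\alpha=\frac12w_\alpha(j-1)\le\rho_v/4$.
- For $i=0$, we have $\rho'_v=\frac12\mu_\alpha\langle w(1)\rangle\le\frac12\le\rho_v/4$.

Take $y_v=2b_v/\Delta_v$ on even levels and $y_v=4b_v/\Delta_v$ on odd levels. In units of load, $(\boldsymbol M\boldsymbol y)_v$ equals $2\rho_v-4\rho'_v$ and $4\rho_v-2\rho'_v$, respectively. Both are at least $\rho_v$. ∎

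From now on, let $\eta=1/(100N)$, and allow each initial load and each threshold to be multiplied by a factor from $[1-\eta,1+\eta]$. Every threshold outside level $k$ then lies in

$$
\big[\,1-0.26/N,\ 1-0.24/N\,\big]. \tag{5}
$$

By Lemma 5.3, the run proceeds in steps, and step $t$ involves only levels $i\equiv t\pmod2$. For such pairs put $j(i,t)=(3i-t)/2$. Note that $j(i-1,t-1)=j(i,t)-1$ and $j(i+1,t-1)=j(i,t)+2$.

#### 5.3.2 Loading Phase

During the first $3k+1$ steps, the levels come to rest one after another.

**Lemma 5.6.** *Let $1\le t\le3k+1$ and $0\le i\le K-t$, with $i\equiv t\pmod 2$. If $t\le3i$, step $t$ pushes every node of $V_{i,\alpha}$ with load $w_\alpha(j(i,t))$, up to relative error $\eta$. If $t>3i$, it pushes no node of level $i$.*

*After step $3k+1$, each node of $V_{i,\alpha}$ with $i<k$ has load $N\mu_\alpha$, up to relative error $\eta$. Each node of level $k$ has load in $[0.99,1.01]$.*

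*Proof.* We use induction on $t$. All coefficients in (4) are nonnegative, so relative errors of at most $\eta$ are preserved. For $t=1$, the claim is the odd case in the proof of Lemma 5.5.

Suppose $2\le t\le3i$, and let $j=j(i,t)$. Level $i$ was emptied in step $t-2$. In step $t-1$ it gained $F(w(j-1),w(j+2))=w(j)$, up to relative error $\eta$. This includes the case $j=0$, in which level $i-1$ was not pushed. Since $w_\alpha(j)\ge g/5$, every node of level $i$ is pushed in step $t$.

Suppose $t>3i$. Level $i$ was last emptied in step $3i$. Since then, level $i-1$ has not been pushed. Level $i+1$ has been pushed at most in steps $3i+1$ and $3i+3$, with loads $w(1)$ and $w(0)$. By Lemma 5.4(b), the load of a node in $V_{i,\alpha}$ is at most $(1+\eta)N\mu_\alpha<1-0.9/N$. By (5), it is not pushed.

For $i<k$, both of these contributions have arrived by step $3k$, which gives the stated load. Level $k$ is emptied in step $3k$ and gains $\mu_\alpha\langle w(1)\rangle$ in step $3k+1$, up to relative error $\eta$. Here we use $k+1\le K-(3k+1)$. Finally, $(1-3/g)N\le\langle w(1)\rangle\le N$ by Lemma 5.4(b) and (c). ∎

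The levels beyond $k$ serve only to supply the wave. Afterwards an upper bound on their loads is enough.

**Lemma 5.7.** *Consider the bound*

$$
2W_\alpha(j(i,t))+2\cdot3^{\,i-k} \tag{6}
$$

*on the load of a push in $V_{i,\alpha}$ at step $t$. If it holds for $i=k$ in all steps before $T$, then it holds for all $i>k$ in all steps up to $T$.*

*Proof.* In steps $0$ and $1$, the loads are at most $(1+\eta)w_\alpha(j(i,t))$. For $t\ge2$, a node of level $i>k$ ends step $t-2$ with load at most $1$. By induction and Lemma 5.4(a), its load at step $t$ is at most

$$
1+2W_\alpha(j(i,t))+(4+18\mu_\alpha)\,3^{\,i-k-1}.
$$

This is at most (6), because $5+18\mu_\alpha\le6$. ∎

#### 5.3.3 Counting Phase

For integers $a\ge1$, define

$$
\tau_i(a)=4k-i+2^{k-i}a\quad(0\le i<k),\qquad \tau_k(2a-1)=\tau_k(2a)=3k+2a .
$$

These times satisfy

$$
\tau_i(a)=\tau_{i+1}(2a)+1\qquad(0\le i<k). \tag{7}
$$

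*Tick $a$ of level $i$* is the event that step $\tau_i(a)$ pushes all of $V_{i,1}$ if $a$ is odd, and all of $V_{i,2}$ if $a$ is even. We use the error bounds

$$
\eta_i=\eta+\frac{2^{i+1-k}}{10N}\quad(-1\le i<k),\qquad \eta_k=\frac1{100}.
$$

For $0\le i<k$, they satisfy

$$
\eta_{i-1}+\frac2N(\eta_{i+1}-\eta_{i-1})\le\eta_i\le\frac{0.11}N. \tag{8}
$$

Indeed, $\eta_{i+1}-\eta_{i-1}=3(\eta_i-\eta_{i-1})$ when $i<k-1$. When $i=k-1$, we have $\eta_i-\eta_{i-1}=1/(20N)\ge2\eta_k/N$.

**Lemma 5.8.** *In steps $3k+2,\dots,3k+2^k$, the pushes in levels $0,\dots,k$ are exactly the ticks scheduled for those steps. Each such push in level $i$ has load in $[1-\eta_i,1+\eta_i]$.*

*Proof.* We use induction on the step $t$. Let $v\in V_{i,\alpha}$ with $i\equiv t\pmod2$.

*Case $i=k$.* For $t=3k+2$, apply Lemma 5.6. For larger $t$, node $v$ was emptied in step $t-2$. Step $t-1$ contains one tick of level $k-1$, from which $v$ gains $\nu_\alpha$ up to relative error $0.11/N$.

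All earlier pushes in level $k$ obey (6), by the choice of initial loads, Lemma 5.6, and induction. Since $j(k+1,t-1)\le0$, Lemmas 5.7 and 5.4(d) bound the loads pushed in level $k+1$ at step $t-1$ by $6g+6$. These pushes add at most $(6g+6)\mu_\alpha<0.002$ to $v$. Its load thus lies in $[0.99,1.01]$, which is above its threshold.

*Case $i<k$.* Let $a$ be the least positive integer with $a\equiv\alpha\pmod2$ and $\tau_i(a)\ge t$. We list the contributions to the load of $v$ that are scheduled for tick $a$. The *weight* of a contribution is its value when all errors vanish and all ticks have load $1$.

- If $a\le2$, then $a=\alpha$. The load left by Lemma 5.6 has weight $N\mu_\alpha$. Ticks $1,\dots,2\alpha$ of level $i+1$ have total weight $\alpha\mu_\alpha$. By (7), no tick of level $i-1$ precedes step $\tau_i(2)$.
- If $a\ge3$, then $v$ was emptied in step $\tau_i(a-2)$. Here $i\ge1$, because $\tau_0(1)>3k+2^k$. By (7), ticks $2a-3,\dots,2a$ of level $i+1$ fall between $\tau_i(a-2)$ and $\tau_i(a)$, with total weight $2\mu_\alpha$. Exactly one tick of level $i-1$ also falls there, since exactly one of $a-2$ and $a-1$ is even. It has weight $\nu_\alpha$.

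In both cases the weights sum to $1$, by (3). The contributions from level $i+1$ have total weight at most $2/N$. Those that have arrived have relative error at most $\eta_{i+1}$, and all other contributions that have arrived have relative error at most $\eta_{i-1}$. By (8), the load of $v$ differs from the total weight received so far by at most $\eta_i$.

If $t=\tau_i(a)$, everything has arrived. The load is within $\eta_i\le0.11/N$ of $1$, so $v$ is pushed, by (5).

If $t<\tau_i(a)$, tick $2a$ of level $i+1$ is still missing. Its weight is $\mu_\alpha\pi_2\ge0.49/N$. The load is then at most $1-0.38/N$, so $v$ is not pushed, again by (5). ∎

**Theorem 5.9.** *Fix $\epsilon\in(0,1)$. For every $k\ge1$ there is a connected undirected graph with $n=\Theta_\epsilon(k)$ numbered nodes and $d_{\max}=O_\epsilon(1)$, together with opinions in $[2^{-O_\epsilon(n)},1]$, on which BLI pushes some node at least $2^{k-1}$ times.*

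*This remains true if each opinion is multiplied by its own factor from $[1-\eta,1+\eta]$, where $\eta>0$ depends only on $\epsilon$. In particular, the opinions can be taken to have $O_\epsilon(n)$ binary digits.*

*Proof.* Take the realization of the system above, which exists by Lemma 5.5. By Lemmas 5.2 and 5.8, every node of level $k$ is pushed in each of the steps $3k+2,3k+4,\dots,3k+2^k$, under any allowed perturbation.

The graph $\mathcal H$ has $2N(4k+3)$ nodes, and each carries $O_\epsilon(1)$ additional nodes. All degrees are $O_\epsilon(1)$. By Lemma 5.4(c) and (d), all opinions lie between $g^{-O(k)}$ and $g^{O(k)}$. Rescale so that $s_{\max}=1$. Rounding each opinion down to $O_\epsilon(n)$ binary digits is then an allowed perturbation. ∎

On these inputs the bound (1) is $O_\epsilon(n^2)$, so it is false. By Theorem 5.1, the smaller thresholds $h_v=\epsilon s_{\min}$ do give cost $O_\epsilon(n^2)$. Raising thresholds can therefore turn a quadratic run into an exponential one.

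### 5.4 Tight Dependence on the Opinion Ratio

The counter forces only a small power of $\kappa$. To match Theorem 5.1, we use a path that releases stored mass at one node per step. This steady supply keeps a whole expander with low thresholds active.

**Theorem 5.10.** *Fix $\epsilon\in(0,1)$. There is $\kappa_0=\kappa_0(\epsilon)$ such that the following holds for every $\kappa\ge\kappa_0$ and every integer $d\ge100/\epsilon$. There is a connected undirected graph with numbered nodes and $d_{\max}=d+1$, together with opinions satisfying $s_{\max}=1$ and $s_{\min}=1/\kappa$, on which BLI has cost*

$$
\Omega_\epsilon\big(d_{\max}\,m\,\kappa^{1-2/d}\big).
$$

*If also $d\ge\ln\kappa$, the cost is $\Theta_\epsilon(d_{\max}m\kappa)$.*

*Proof.* Put

$$
\Delta=\lceil5/\epsilon\rceil,\qquad \zeta=\frac1{2\Delta},\qquad \gamma=\frac1{\Delta(16\Delta+3)}.
$$

Let $0<\delta\le\gamma/(3e^3)$, to be chosen at the end. Let $q$ be the largest number of the form $d2^j$, with $j\ge0$, such that

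$$
(2q)^{1+2/d}\le\frac{\gamma d}{e^3\delta}. \tag{9}
$$

It exists because $(2d)^{1+2/d}\le3d$.

*Construction.* Take the graph of Lemma 3.1 on nodes $v_0,\dots,v_{2q-1}$, with sides given by the parity of the index. Add a path $f_0,\dots,f_{2q-1}$. For each $i$, add a node $u_i$ adjacent to $f_i$, to $v_i$, and to $16\Delta$ new leaves. The resulting graph $\mathcal H$ is bipartite, with $f_i,v_i\in U_{i\bmod2}$.

Path nodes have $\Delta_v=\Delta$ and threshold $1+\zeta$. Their initial residual is $\Delta$ at the two ends and $\Delta-1$ elsewhere. All other nodes have $\ell_v=0$, $b_v=\delta$, and $h_v=\epsilon\delta$. The order starts with $f_{2q-1},\dots,f_1$, continues with the rest of $U_0$, and ends with the rest of $U_1$.

Let $\boldsymbol y$ equal $2$ on the path, $\zeta$ at each $u_i$ and $v_i$, and $3\zeta/4$ at the leaves. On the path, $\boldsymbol M\boldsymbol y$ is at least $2\Delta-4-\zeta\ge\Delta$. It equals $2\zeta$ at $u_i$, $\zeta$ at $v_i$, and $\zeta/2$ at the leaves. Thus $\boldsymbol M\boldsymbol y\ge\boldsymbol b$. Since $\Delta\ge6$ and $\epsilon(\Delta-1)\ge4$, the system is $\epsilon$-admissible. By (2), $u_i$ sends at most $\zeta$ to $f_i$ during the entire run.

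*Pushes on the path.* Each of the first $2q-1$ pushes sends exactly $1$ along its edges. Afterwards $f_0$ has residual $\Delta+1$, $f_1$ has residual $0$, and all other path nodes have residual $1$. No node has been appended, so Lemma 5.3 applies from this moment.

We claim that, for $0\le t<2q$, step $t$ pushes $f_t$ with residual above $1$ and pushes no $f_i$ with $i>t$. For $i>t$, induction shows that neither path neighbor of $f_i$ was pushed in an earlier step. The residual of $f_i$ is therefore at most $1+\zeta$. On the other hand, $f_0$ is pushed in step $0$. For $t\ge1$, the push of $f_{t-1}$ raises the residual of $f_t$ to at least $1+1/\Delta>1+\zeta$. This proves the claim.

It follows that $u_t$ is pushed in step $t+1$ and sends at least $\gamma$ to $v_t$. In addition, every $u_i$ with odd $i$ is pushed in step $0$ with residual at least $1$, and sends at least $\gamma$ to $v_i$.

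*Pushes on the expander.* Let $\boldsymbol P$ be its adjacency matrix divided by $d$, and put $\theta=d/(d+2)\ge e^{-2/d}$. Let $\mathbf 1_t$ be the indicator vector of the nodes $v_i$ with $i\equiv t\pmod2$. Let $\boldsymbol\rho_t$ record their residuals at the start of step $t$, with zeros on the other side. We show by induction that all these nodes are pushed in step $t$, for $1\le t\le2q+1$.

This holds for $t=1$, and $\boldsymbol\rho_1\ge\gamma\mathbf 1_1$. If it holds before step $t\ge2$, then $\boldsymbol\rho_t\ge\theta\boldsymbol P\boldsymbol\rho_{t-1}+\gamma\boldsymbol e_{v_{t-2}}$. Iterating gives

$$
\boldsymbol\rho_t\ge\gamma\theta^{t-1}\mathbf 1_t+\gamma\sum_{a=0}^{t-2}\theta^a\boldsymbol P^a\boldsymbol e_{v_{t-2-a}}. \tag{10}
$$

The eigenvalues of $\boldsymbol P$ other than $\pm1$ have absolute value at most $2/\sqrt d<1/e$. By the spectral decomposition, each entry of $\boldsymbol P^a\boldsymbol e_{v_{t-2-a}}$ on the side of parity $t$ is at least $1/q-e^{-a}$. This is at least $1/(2q)$ once $a\ge a_0=\lceil\ln(2q)\rceil$.

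If $t\le a_0+d$, keep the first term of (10). Otherwise keep the $d$ terms with $a_0\le a<a_0+d$. Since $d\le q$, in both cases every residual on this side is at least

$$
\gamma\,\theta^{a_0+d}\,\frac d{2q}\ \ge\ \gamma e^{-3}d\,(2q)^{-1-2/d}\ \ge\ \delta,
$$

by (9). This exceeds the threshold $\epsilon\delta$ and completes the induction.

*Cost.* Pass to the realization, using Lemma 5.2 with $\eta=0$. Each $v_i$ is pushed at least $q$ times, so the cost is at least $2q^2d$. The number of edges is $qd+O_\epsilon(q)$, so the cost is $\Omega_\epsilon(mq)$. The nodes $v_i$ have degree $d+1$, and all other degrees are below $100/\epsilon$.

The opinions on the path and its attached trees are positive and depend only on $\epsilon$. Let $S$ be the largest of them, and set $\delta=S/\kappa$. For $\kappa\ge\kappa_0(\epsilon)$, this value is allowed and is the smallest opinion. Now rescale by $1/S$. The maximality of $q$ gives

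$$
4q>\Big(\frac{\gamma d\kappa}{e^3S}\Big)^{1-2/d}=\Omega_\epsilon\big(d\,\kappa^{1-2/d}\big),
$$

which proves the lower bound. If $d\ge\ln\kappa$, then $\kappa^{-2/d}\ge e^{-2}$, and Theorem 5.1 supplies the matching upper bound. ∎

For fixed $d$ and $\epsilon$, these inputs have $n=\Theta(q)$ and $\kappa=O(n^{1+2/d})$. Their cost is $\Omega(n^2)$, while (1) gives $O(n\log n)$. So (1) also fails for polynomially bounded opinion ratios. The shift used by ImprovedBLI does not repair it.

**Corollary 5.11.** *Let $c=\sigma\in(0,1]$. ImprovedBLI has cost $O(d_{\max}m(\frac1c+\log\frac1\epsilon))$. For fixed $\epsilon$, all sufficiently small $c$, and every integer $d\ge\ln(1/c)$, some input with $d_{\max}=d+1$ has cost $\Omega_\epsilon(d_{\max}m/c)$.*

*Proof.* The algorithm runs BLI with parameter $\epsilon/2$ on a vector whose opinion ratio is at most $1+1/c$. Theorem 5.1 gives the upper bound. For the lower bound, apply Theorem 5.10 with parameter $\epsilon/2$ and $\kappa=1/c$, and subtract $c$ from every opinion. The resulting opinions lie in $[0,1]$, and ImprovedBLI adds $c$ back. ∎

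## 6 Conclusion

We studied the cost of FIFO local iteration with thresholds proportional to the internal opinions. For every fixed accuracy, it can need exponentially many pushes on undirected graphs of bounded degree. For fixed $\epsilon$ and large $\kappa$, the bound $O_\epsilon(d_{\max}m\kappa)$ is best possible once $d_{\max}\ge1+\ln\kappa$. A logarithmic bound is recovered, with the same error guarantee, by using the common threshold $\epsilon s_{\min}$. This is close to the variant that the calculation in [16] actually treats.

Our examples have large constants, so they do not predict slow runs on real networks. We leave open whether exponential runs persist under a random initial queue, or with a degree bound independent of $\epsilon$.

## References

[1] R. Andersen, F. Chung, and K. Lang. Local graph partitioning using PageRank vectors. FOCS, 2006.

[2] D. Bindel, J. Kleinberg, and S. Oren. How bad is forming your own opinion? *Games and Economic Behavior* 92, 2015.

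[3] G. Cui, Z. Wei, and M. Yang. Revisiting local push: Faster algorithms and optimal query complexity for PageRank and effective resistance. arXiv:2609.12076, 2026.

[4] K. Eriksson. No polynomial bound for the chip firing game on directed graphs. *Proceedings of the AMS* 112, 1991.

[5] A. Farfan, M. Ghadiri, and J. Yang. Entrywise approximate solutions for SDDM systems in almost-linear time. arXiv preprint, 2025.

[6] W. Feng, Z. Li, and P. Peng. Sublinear-time algorithms for diagonally dominant systems and applications to the Friedkin-Johnsen model. arXiv:2509.13112, 2025.

[7] N. E. Friedkin and E. C. Johnsen. Social influence and opinions. *Journal of Mathematical Sociology* 15, 1990.

[8] V. Klee and G. J. Minty. How good is the simplex algorithm? In *Inequalities III*, 1972.

[9] A. W. Marcus, D. A. Spielman, and N. Srivastava. Interlacing families I: Bipartite Ramanujan graphs of all degrees. *Annals of Mathematics* 182, 2015.

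[10] B. Monien and T. Tscheuschner. On the power of nodes of degree four in the local max-cut problem. CIAC, 2010.

[11] S. Neumann, Y. Dong, and P. Peng. Sublinear-time opinion estimation in the Friedkin-Johnsen model. WWW, 2024.

[12] P. A. Papp and R. Wattenhofer. Stabilization time in weighted minority processes. STACS, 2019.

[13] H. Sun and Z. Zhang. Opinion optimization in directed social networks. AAAI, 2023.

[14] I. E. Sutherland. Micropipelines. *Communications of the ACM* 32, 1989.

[15] G. Tardos. Polynomial bound for a chip firing game on graphs. *SIAM Journal on Discrete Mathematics* 1, 1988.

[16] G. Wang, R. Zhang, and Z. Zhang. Efficient algorithms for relevant quantities of Friedkin-Johnsen opinion dynamics model. arXiv:2507.14864, 2025.

[17] H. Wu, J. Gan, Z. Wei, and R. Zhang. Unifying the global and local approaches: An efficient power iteration with forward push. SIGMOD, 2021.

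[18] W. Xu, Q. Bao, and Z. Zhang. Fast evaluation for relevant quantities of opinion dynamics. WWW, 2021.

[19] Y.-C. Zhang. Scaling theory of self-organized criticality. *Physical Review Letters* 63, 1989.
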